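\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{Small deviations and Chung's law of the iterated logarithm for self-normalized partial sums processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{125mm}
{\bf Abstract.} Consider a random walk $S_n$ with i.i.d.\ steps that are not a.s.\ zero, and denote by $V_n^2$ the sum of the squares of its first $n$ steps. We ask how close to zero the process $\{S_{[nt]}/V_n,\ 0\le t\le 1\}$ can stay. For steps attracted to a strictly stable law of any index $\alpha\in(0,2]$, we obtain the logarithmic small deviation asymptotics and a Chung-type law of the iterated logarithm. Unless the limiting stable process is monotone, both have the Gaussian rate. The constant is evaluated in the symmetric and in the completely asymmetric cases. With no assumption on the steps, we prove a small deviation inequality with the best exponent and show that $\liminf\sqrt{\log\log n}\,\max_{k\le n}|S_k|/V_n\ge\frac12\sqrt{\log 2}$ a.s., which is sharp. An integral test gives the exact constant for the range of every symmetric walk, and for the maximum of every symmetric walk in the Feller class.
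\end{minipage}
\end{center}

\bigskip

\section{Introduction}

In what follows $X,X_1,X_2,\dots$ are independent real random variables with a common law, and $P(X=0)<1$. With $S_0=0$, write
$$
S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,
$$
$$
M_n=\max_{0\le k\le n}|S_k|,\qquad R_n=\max_{0\le j,k\le n}(S_j-S_k).
$$
Then $M_n/V_n$ and $R_n/V_n$ are the sup-norm and the range of the self-normalized partial sums process $\{S_{[nt]}/V_n,\ 0\le t\le1\}$. We have $M_n\le R_n\le 2M_n$, and $M_n,R_n,V_n$ tend to infinity a.s. By the Hewitt--Savage law,
$$
\Lambda_M=\liminf_{n\to\infty}\sqrt{\log\log n}\,\frac{M_n}{V_n},\qquad
\Lambda_R=\liminf_{n\to\infty}\sqrt{\log\log n}\,\frac{R_n}{V_n}
$$
are a.s.\ equal to constants in $[0,\infty]$.

We say that $X$ satisfies {\it condition} (D) if $S_n/a_n$ has a non-degenerate limit in distribution for some constants $a_n>0$. The limit is then the law of $L(1)$, where $\{L(t),\ t\ge0\}$ is a strictly stable L\'evy process of some index $\alpha\in(0,2]$. Its quadratic variation is denoted by $[L]_t$. By the theorem of Chistyakov and G\"otze (2004), (D) is also the condition under which $S_n/V_n$ has a limit law not concentrated on $\{-1,1\}$. Cs\"org\H{o} and Hu (2012) found the limit of the whole process (cf.\ their Theorem 2.1 and Corollary 2.2).

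\medskip
\noindent{\bf Theorem A} {\it Under} (D), {\it $S_{[nt]}/V_n\tod L(t)/\sqrt{[L]_1}$ in the $J_1$ topology of $D[0,1]$, and $(S_n/a_n,V_n^2/a_n^2)\tod(L(1),[L]_1)$.}
\medskip

Large values of self-normalized sums are well understood. Griffin and Kuelbs (1989) proved self-normalized laws of the iterated logarithm. Gin\'e, G\"otze and Mason (1997) showed that $S_n/V_n$ is uniformly subgaussian as soon as it is tight. Shao (1997) obtained moderate deviations and the exact $\limsup$ constant in stable domains of attraction.

This paper is about the opposite question: {\it how small can the process in Theorem A be?} When the variance is finite, the law of large numbers for $V_n^2$ reduces the a.s.\ form of this question to the theorem of Chung (1948), in the version of Jain and Pruitt (1975).

\medskip
\noindent{\bf Theorem B} {\it If $EX=0$ and $EX^2<\infty$, then $\Lambda_M=\pi/\sqrt8$.}
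\medskip

For heavier tails there is an extensive theory with non-random norming. If $L$ is not monotone, then $-\log P(\sup_{t\le1}|L(t)|\le\eps)$ is asymptotic to a multiple of $\eps^{-\alpha}$ [cf.\ Taylor (1967) and Mogul'skii (1974)]. Bertoin (1996) identified this multiple for completely asymmetric $L$ through a zero of a Mittag-Leffler function. Chung-type laws were proved by Jain and Pruitt (1973) in stable domains of attraction, by Einmahl and Mason (1994) and Kesten (1997) for much wider classes of walks, and by Aurzada, D\"oring and Savov (2013) for L\'evy processes at small times.

These results do not determine the behavior of $M_n/V_n$ when $\alpha<2$. A walk that stays in a narrow strip makes no large steps, so $V_n$ is small along with $M_n$, and the two have to be estimated jointly. We have not found the self-normalized problem treated outside the domain of attraction of the normal law.

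Theorem \ref{th1} solves it under condition (D). For non-monotone $L$, self-normalization turns the rate $\eps^{-\alpha}$ into $\eps^{-2}$, and Theorem B holds with a new constant. That constant is evaluated for symmetric and for completely asymmetric $L$ in Theorem \ref{th4}. Theorems \ref{th2} and \ref{th3} deal with arbitrary laws. They give a sharp universal lower bound for $\Lambda_M$, and the exact value of $\Lambda_R$ for every symmetric $X$.

The proofs for arbitrary laws combine two classical facts. One is the bound of Boas and Kac (1945) for positive definite functions of compact support [see also Haagerup and de la Harpe (1992)]. The other is the power inequality of Berger (1965) for the numerical radius. Integration of an exponential inequality over a scale parameter is borrowed from the method of mixtures of de la Pe\~na, Klass and Lai (2004). The blocking arguments are of the kind used by Mogul'skii (1974).

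\section{Main results}

Under (D), let $R^L_t=\sup_{s,s'\le t}(L(s)-L(s'))$, and define
\begin{equation}\label{kappa}
N=\sup\{[L]_t:\ R^L_t\le1\},\qquad \kappa=\sup\{\theta\ge0:\ Ee^{\theta N}<\infty\}.
\end{equation}
Thus $N$ is the quadratic variation that $L$ collects before its range exceeds one. By self-similarity, $\kappa$ does not change when $L$ is multiplied by a non-zero constant. Recall that $L$ is monotone exactly when $\alpha<1$ and all its jumps have the same sign.

\begin{thm}\label{th1}
Assume {\rm(D)}. Then $\kappa<\infty$ if and only if $L$ is not monotone. Whether $\kappa$ is finite or not, the following hold.
\begin{enumerate}
\item[\rm(a)] As $\eps\to0$ and $n\eps^2\to\infty$,
$$
\eps^2\log P(0<M_n\le\eps V_n)\to-\frac\kappa4,\qquad
\eps^2\log P(0<R_n\le\eps V_n)\to-\kappa .
$$
\item[\rm(b)] $\displaystyle\lim_{\eps\to0}\eps^2\log P\Big(\sup_{0\le t\le1}\frac{|L(t)|}{\sqrt{[L]_1}}\le\eps\Big)=-\frac\kappa4$.
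\item[\rm(c)] $\Lambda_M=\frac12\sqrt\kappa$ and $\Lambda_R=\sqrt\kappa$.
\end{enumerate}
\end{thm}

Some restriction on $n\eps^2$ is needed in (a), since $V_n\le\sqrt n\,R_n$. An upper bound of the same type, however, needs no such restriction, and no moment, centering or regularity condition.

\begin{thm}\label{th2}
For every law of $X$, and all $n\ge1$, $r>0$ and $0<\eps\le1$,
\begin{equation}\label{univ1}
E\big[2^{V_n^2/r^2}(1-R_n/r)^+\big]\le1
\end{equation}
and
\begin{equation}\label{univ2}
P(0<R_n\le\eps V_n)\le256\,\eps^{-4}\,2^{-1/\eps^2}.
\end{equation}
\end{thm}

The base $2$ cannot be increased in either inequality. Indeed, for the simple symmetric walk $V_n^2=n$ and $P(R_n=1)=2^{1-n}$, and we may take $r$ slightly larger than $1$, or $\eps=n^{-1/2}$. Note also that \eqref{univ2} and Theorem \ref{th1} give $\kappa\ge\log2$.

For a general law the role of $\kappa$ is taken over by a function of the scale. Let $\mathcal G$ be the set of functions
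$$
g(y)=\int f(x)f(x+y)\,dx,\quad\mbox{where } f\ge0,\ \ f=0\mbox{ off }(0,1),\ \ \int f^2=1 .
$$
For $r>0$ and $\theta\ge0$, put
\begin{equation}\label{wdef}
w(\theta,r)=\sup_{g\in\mathcal G}E\big[e^{\theta X^2/r^2}g(X/r)\big],\qquad
\vartheta(r)=\sup\{\theta\ge0:\ w(\theta,r)\le1\}.
\end{equation}
The function $\vartheta(r)/r^2$ is non-increasing, and it is finite once $P(0<|X|<r)>0$. Let
$$
q(r)=E\min(X^2/r^2,1),\qquad u(r)=r^{-2}EX^2I(|X|\le r).
$$
For large $s$ define $b(s)$ by $q(b(s))=e^{-s}$, and set
\begin{equation}\label{lambda}
\lambda=\inf\Big\{c>0:\ \int^\infty s^{-\vartheta(b(s))/c^2}\,ds=\infty\Big\},\qquad\inf\emptyset=\infty .
\end{equation}
Recall that $X$ is in the {\it Feller class} if $P(|X|>r)=O(u(r))$ as $r\to\infty$.

\begin{thm}\label{th3}
For every law of $X$ we have $\Lambda_R\ge\lambda\ge\sqrt{\log2}$. If $X$ is symmetric, then $\Lambda_R=\lambda$. If $X$ is symmetric and in the Feller class, then also $\Lambda_M=\lambda/2$.
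\end{thm}

The functions in $\mathcal G$ are even, so $\lambda$ depends only on the law of $|X|$. Hence, {\it among all laws with a given distribution of $|X|$, the symmetric one minimizes $\Lambda_R$}. For laws covered neither by (D) nor by the last assertion of Theorem \ref{th3}, we do not have a formula for $\Lambda_M$. We can, however, list its possible values.

\begin{cor}\label{cor1}
For every law of $X$,
$$
\liminf_{n\to\infty}\sqrt{\log\log n}\,\frac{\max_{k\le n}|S_k|}{V_n}\ge\frac12\sqrt{\log2}\quad a.s.
$$
Every number in $[\frac12\sqrt{\log2},\infty)$ is the value of $\Lambda_M$ for some symmetric $X$.
\end{cor}

The value $\infty$ occurs too, for instance when $X>0$. Our last result evaluates the constant of Theorem \ref{th1} in three cases.

\begin{thm}\label{th4}
{\rm(a)} If $\alpha=2$, then $\kappa=\pi^2/2$.

{\rm(b)} If $0<\alpha<2$ and $L$ is symmetric, then
\begin{equation}\label{sym}
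\kappa=\sup\Big\{\theta\ge0:\ \int_0^\infty\frac{1-e^{\theta y^2}g(y)}{y^{1+\alpha}}\,dy\ge0\ \mbox{ for all }g\in\mathcal G\Big\}.
\end{equation}

{\rm(c)} If $1<\alpha<2$ and all jumps of $L$ have the same sign, then $\kappa$ is the smallest positive zero of the entire function
$$
\Phi_\alpha(z)=\sum_{k=0}^\infty\frac{d_kz^k}{\Gamma(\alpha+2k)},
$$
where $d_0=1$, $d_k=-\sum_{i=1}^kc_id_{k-i}$ for $k\ge1$, and $c_i=\Gamma(2i-\alpha)/(i!\,\Gamma(-\alpha))$.
\end{thm}

By (a), the constant of Theorem B persists for all centered $X$ in the domain of attraction of the normal law. Letting $\alpha\to2$ in the coefficients in (c) gives $\sin(\sqrt{2z})/\sqrt{2z}$, whose first positive zero is again $\pi^2/2$. For $\alpha=3/2$, summing the first terms of the series gives $\kappa\approx5.15$ and $\Lambda_M\approx1.135$, against $\pi/\sqrt8\approx1.111$.

\section{Proofs}

We shall repeatedly use the elementary relations
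\begin{equation}\label{q}
q(r)=2\int_r^\infty u(t)\,\frac{dt}t,\qquad A^{-2}q(r)\le q(Ar)\le q(r)\quad(A\ge1).
\end{equation}
The letter $C$ stands for constants that may change from line to line. We start with four lemmas. The first three do not assume (D).

\begin{lemma}\label{l1}
{\rm(a)} Every $g\in\mathcal G$ satisfies $g(y)\le2^{-y^2}I(|y|<1)$. In particular, $w(\log2,r)\le1$ and $\vartheta(r)\ge\log2$.

{\rm(b)} If $w(\theta,r)\le1$ and $0\le\delta\le1$, then $w((1-\delta)\theta,r)\le1-\delta q(r)/2$.

{\rm(c)} For all $\theta\ge0$, $r>0$ and $n\ge1$,
\begin{align}
E\big[e^{\theta V_n^2/r^2}(1-R_n/r)^+\big]&\le w(\theta,r)^n,\label{p1}\\
E\big[(V_n^2/r^2)\,e^{\theta V_n^2/r^2}(1-R_n/r)^+\big]&\le4ne^\theta u(r)\,w(\theta,r)^{n-1}.\label{p2}
\end{align}
\end{lemma}

\begin{proof}[\bf Proof.]
(a) Clearly $g(0)=1$, and $g(y)=0$ for $|y|\ge1$. Let $0<y<1$ and $m=[1/y]$. A progression $x+y\mathbb Z$ has at most $m+1$ points in $(0,1)$. The largest eigenvalue of the adjacency matrix of a path with $m+1$ vertices is $2\cos(\pi/(m+2))$. Therefore
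$$
\sum_{j\in\mathbb Z}f(x+jy)f(x+(j+1)y)\le\cos\frac\pi{m+2}\sum_{j\in\mathbb Z}f(x+jy)^2 .
$$
Integration over $0<x<y$ gives the Boas--Kac bound $g(y)\le\cos(\pi/(m+2))$. For $m=1$ this cosine equals $2^{-1/m^2}$. For $m\ge2$ it is at most
$$
e^{-\pi^2/(2(m+2)^2)}\le e^{-\pi^2/(8m^2)}\le2^{-1/m^2}.
$$
Since $y\le1/m$ and $g$ is even, (a) follows.

(b) We have $2^{-t}\le1-t/2$ on $[0,1]$, so (a) gives $w(0,r)\le1-q(r)/2$. Now use the convexity of $w(\cdot,r)$.

(c) The numerical radius of a bounded operator $K$ on a complex Hilbert space is $\omega(K)=\sup_{\|f\|=1}|\langle Kf,f\rangle|$. It satisfies $\|K\|\le2\omega(K)$ and Berger's inequality $\omega(K^n)\le\omega(K)^n$ [for a short proof, see Pearcy (1966)].

Let $Y=X/r$. On $L^2(0,1)$, with functions extended by zero, define
$$
Kf(x)=E\big[e^{\theta Y^2}f(x+Y)\big],\qquad K'f(x)=E\big[Y^2e^{\theta Y^2}f(x+Y)\big],\qquad0<x<1 .
$$
Only $|Y|<1$ contributes, so both operators are bounded and $\|K'\|\le e^\theta u(r)$. Since $|\langle Kf,f\rangle|\le\langle K|f|,|f|\rangle$, we have $\omega(K)=w(\theta,r)$.

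The set of $x$ such that $x+S_k/r\in(0,1)$ for all $0\le k\le n$ has Lebesgue measure $(1-R_n/r)^+$. Hence the left side of \eqref{p1} equals $\langle K^n1,1\rangle$, which is at most $\omega(K)^n$. In the same way, the left side of \eqref{p2} equals $\sum_{i=1}^n\langle K^{i-1}K'K^{n-i}1,1\rangle$. The bound $\|K^j\|\le2\omega(K)^j$ now gives \eqref{p2}.
\end{proof}

Taking $\theta=0$ and $2r$ in place of $r$ in \eqref{p1}, we get
\begin{equation}\label{time}
P(R_n\le r)\le2(1-q(2r)/2)^n\le2e^{-nq(r)/8}.
\end{equation}
Next, put
$$
N_r=r^{-2}\max\{V_n^2:\ n\ge0,\ R_n\le r\},\qquad H(r,x)=P(N_r\ge x).
$$

\begin{lemma}\label{l2}
{\rm(a)} $H(r,k(x+1))\le H(r,x)^k$ for $x>0$ and $k=1,2,\dots$.

{\rm(b)} If $\vartheta(r)<\infty$, $0<\delta<1$ and $x\ge1$, then
$$
H\big((1-\delta)r,(1-\delta)^{-2}x\big)\le\frac{2u(r)}{\delta^2q(r)}\,e^{-(1-\delta)\vartheta(r)(x-1)} .
$$

{\rm(c)} If $X$ is symmetric, then $H(r,x)\ge e^{-\vartheta(r)(x+1)}$ for $x>0$.
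\end{lemma}

\begin{proof}[\bf Proof.]
(a) Cut the steps into consecutive blocks, closing a block as soon as its sum of squares reaches $xr^2$. The blocks are i.i.d., and each has range at most $r$ with probability $H(r,x)$. While the range of the walk is at most $r$, so is the size of each step, and a completed block contributes at most $(x+1)r^2$ to $V_n^2$. Hence $N_r\ge k(x+1)$ forces each of the first $k$ blocks to have range at most $r$.

(b) Let $\theta=(1-\delta)\vartheta(r)$. By monotone convergence $w(\vartheta(r),r)\le1$, so $w(\theta,r)\le1-\delta q(r)/2$. Let $T$ be the last index with $R_T\le(1-\delta)r$. Telescoping and convexity give
$$
e^{\theta V_T^2/r^2}-1\le\sum_{n\ge0}e^{\theta V_n^2/r^2}I(R_n\le(1-\delta)r)\,(e^\theta-1)\frac{X_{n+1}^2}{r^2}I(|X_{n+1}|\le r).
$$
By independence and \eqref{p1}, the expectation of the right side is at most
$$
(e^\theta-1)\frac{u(r)}\delta\sum_{n\ge0}w(\theta,r)^n\le(e^\theta-1)\frac{2u(r)}{\delta^2q(r)} .
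$$
The probability to be estimated is $P(V_T^2\ge xr^2)$. Apply Markov's inequality, together with $e^{\theta x}-1\ge e^{\theta(x-1)}(e^\theta-1)$.

(c) Suppose that $H(r,x)<e^{-\theta(x+1)}$ for some $\theta>\vartheta(r)$. Then $Ee^{\theta N_r}<\infty$ by (a). For the operator $K$ of the previous proof, it follows that $\sup_n\langle K^n1,1\rangle\le Ee^{\theta N_r}<\infty$. As $X$ is symmetric, $K$ is self-adjoint. For bounded $f\ge0$ with $\|f\|=1$, the spectral theorem and Jensen's inequality yield
$$
\langle Kf,f\rangle^{2n}\le\langle K^{2n}f,f\rangle\le\|f\|_\infty^2\langle K^{2n}1,1\rangle .
$$
Letting $n\to\infty$ gives $\langle Kf,f\rangle\le1$. By density, $w(\theta,r)\le1$, which contradicts $\theta>\vartheta(r)$.
\end{proof}

For large $r$, let $\ell(r)=\log\log(1/q(r))$.

\begin{lemma}\label{l3}
Let $c>0$.

{\rm(a)} If $\int^\infty H(r,c^{-2}\ell(r))\,dr/r<\infty$, then $\Lambda_R\ge c$.

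{\rm(b)} Assume that
\begin{equation}\label{cent}
EXI(|X|\le r)=O(rq(r)),\qquad r\to\infty .
\end{equation}
Let $Z$ stand for $M$ or for $R$, and let $0<A\le1$. Let $r_k\to\infty$ be such that $s_k=\log(1/q(r_k))$ satisfies $s_k-s_{k-1}\ge4\log k$ for large $k$. If
\begin{equation}\label{div}
\sum_kP\big(Z_n\le Ar_k\mbox{ and }V_n^2\ge c^{-2}r_k^2\log s_k\mbox{ for some }n\big)=\infty,
\end{equation}
then $\Lambda_Z\le Ac$.
\end{lemma}

\begin{proof}[\bf Proof.]
(a) Since $P(|X|\ge b(2\log i))\le i^{-2}$, a.s.\ we have $V_n\le\sqrt n\,b(2\log n)$ for large $n$. By \eqref{q}, $q(V_n)\ge n^{-3}$, and so
\begin{equation}\label{ellV}
\ell(V_n)\le\log\log n+\log3\quad\mbox{for large }n,\mbox{ a.s.}
\end{equation}
By Fubini's theorem, the set $D=\{r:\ N_r\ge c^{-2}\ell(r)\}$ has a.s.\ finite $dr/r$-measure near infinity.

If $\Lambda_R<c$, there is $\eta>0$ such that $(1+\eta)^2R_n\sqrt{\log\log n}\le cV_n$ infinitely often. Take a large $n$ with this property, and let $R_n\le r\le(1+\eta)R_n$. Then $r\le V_n$, so $\ell(r)\le(1+\eta)^2\log\log n$ by \eqref{ellV}. Hence $r^2\ell(r)\le c^2V_n^2$, and $r\in D$. As $R_n\to\infty$, the set $D$ has infinite measure near infinity, a contradiction.

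(b) Let $m_k=\lceil ke^{s_k}\rceil$ and $t_k=m_1+\dots+m_k$, so that $t_k=O(k^2e^{s_k})$. By \eqref{time},
$$
P(Z_{m_k}\le Ar_k)\le P(R_{m_k}\le2r_k)\le2e^{-k/32}.
$$
So the series \eqref{div} still diverges if we require $n\le m_k$ in its $k$th event. Apply this event to the steps with indices in $(t_{k-1},t_k]$. The resulting events are independent, and a.s.\ infinitely many of them occur.

Truncation at $r$, Kolmogorov's inequality and \eqref{cent} give $P(M_n>r)\le Cnq(r)$ for all $n$ and all large $r$ [cf.\ Pruitt (1981)]. Thus, for $0<\eta<1$,
$$
P(M_{t_{k-1}}>\eta r_k)\le C\eta^{-2}k^2e^{s_{k-1}-s_k}=O(k^{-2}),
$$
and therefore $M_{t_{k-1}}=o(r_k)$ a.s. Consequently, for infinitely many $k$ there is $n\in(t_{k-1},t_k]$ with
$$
Z_n\le(A+o(1))r_k,\qquad V_n^2\ge c^{-2}r_k^2\log s_k .
$$
Since $\log\log t_k=\log s_k+o(1)$, we get $\Lambda_Z\le Ac$.
\end{proof}

Now assume (D). We recall the classical facts that $a_n$ and $q$ are regularly varying with indices $1/\alpha$ and $-\alpha$, that $nq(a_n)$ has a positive finite limit, that $u(r)/q(r)\to\alpha/2$, and that \eqref{cent} holds [cf.\ Feller (1971), Chapter XVII]. For rowwise i.i.d.\ vectors, convergence of the row sums implies convergence of the partial sums processes to the corresponding L\'evy process [cf.\ Theorem 16.14 in Kallenberg (2002)]. The second assertion of Theorem A therefore gives
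\begin{equation}\label{fclt}
\big(S_{[mt]}/a_m,\ V_{[mt]}^2/a_m^2\big)\tod(L(t),[L]_t)\quad\mbox{in }D([0,\infty),\mathbb R^2).
\end{equation}

\begin{lemma}\label{l4}
Assume {\rm(D)}.

{\rm(a)} For $0<\theta<\kappa$ there are $C$ and $r_0$ such that $H(r,x)\le Ce^{-\theta x}$ for all $r\ge r_0$ and $x>0$.

{\rm(b)} If $L$ is not monotone, then $\kappa<\infty$. In this case, for $\theta>\kappa$ and $0<\delta<1/12$ there are positive constants $x_0,\gamma,m_0$ such that
\begin{equation}\label{blocks}
P\Big(M_n\le\big(\tfrac12+6\delta\big)\gamma a_m,\ V_n^2\ge kx_0\gamma^2a_m^2\Big)\ge e^{-\theta kx_0}
\end{equation}
for all integers $m\ge m_0$, $k\ge1$ and $km\le n\le k(m+1)$.
\end{lemma}

\begin{proof}[\bf Proof.]
(a) We first show that, for $x>0$,
\begin{equation}\label{usc}
\limsup_{r\to\infty}H(r,x)\le P(N\ge x).
\end{equation}
Choose $m=m(r)$ with $a_m/r\to1$, and fix an integer $T$. Let $F$ be the set of pairs of paths $(f,v)$ such that, for some $t\le T$, the range of $f$ on $[0,t]$ is at most $1$ and $v(t)\ge x$. Then
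$$
H(r,x)\le P(R_{mT}\le r)+P\big((S_{[m\cdot]}/r,V_{[m\cdot]}^2/r^2)\in F\big).
$$
By \eqref{time}, the upper limit of the first term tends to zero as $T\to\infty$.

Let $(f,v)$ lie in the $J_1$ closure of $F$. There is then a bounded monotone sequence $t_j$ such that $f$ has range at most $1+o(1)$ on $[0,t_j]$, and $v(t_j)\ge x-o(1)$. If $t_j$ is non-decreasing, then $f$ has range at most $1$ on every $[0,t_j]$. If $t_j\downarrow t$, then $f$ has range at most $1$ on $[0,t]$, and $v(t)\ge x$ by right-continuity. So if $(L,[L])$ belongs to the closure of $F$, then $N\ge x$. Now \eqref{usc} follows from \eqref{fclt}.

Since $Ee^{\theta N}<\infty$, there is $x_1>0$ with $P(N\ge x_1)<e^{-\theta(x_1+1)}$. By \eqref{usc}, the same bound holds for $H(r,x_1)$ when $r$ is large. Lemma \ref{l2}(a) completes the proof of (a).

(b) We proceed in three steps.

{\it Step 1: steering.} For each $\delta>0$ there are $t_0,p_0>0$ with the following property. For every $y\in[-2,2]$, with probability at least $p_0$, we have $|L(t_0)-y|<\delta$, and on $[0,t_0]$ the path stays at distance less than $\delta$ from the segment joining $0$ to $y$.

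Indeed, $L(1)$ takes both signs. So there is $B$ such that both events $\{\pm L(1)>1/B,\ \sup_{t\le1}|L(t)|<B\}$ have positive probability. By scaling, in time $(\delta/(2B))^\alpha$ the process can, with a fixed positive probability, advance by more than $\delta/(2B^2)$ in a prescribed direction while staying at distance less than $\delta/2$ from where it started. Make $\lceil4B^2/\delta\rceil$ such moves, each towards $y$ (in either direction when at $y$). One of them ends at distance less than $\delta/2$ from $y$, and then so do all the later ones. This proves the claim. With $y=0$ and enough moves, it also shows that $P(\sup_{t\le1}|L(t)|<\delta)>0$.

As $[L]_{t_0}>0$ a.s., we may require in addition that $[L]_{t_0}\ge x_2$, for a small $x_2>0$, and retain probability $p_0/2$. Repeat this $k$ times with $\delta=1/8$ and increments $y=\pm\delta$, always directed towards the origin. The path then stays in $(-1/2,1/2)$. Hence $P(N\ge kx_2)\ge(p_0/2)^k$, and $\kappa<\infty$.

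{\it Step 2: one block.} Let $\theta$ and $\delta$ be as in the statement. We claim that for some $x_0,t_1>0$ both events
$$
E_\pm=\Big\{\sup_{t\le t_1}|L(t)|<\tfrac12+4\delta,\ \ [L]_{t_1}>x_0,\ \ 0<\pm L(t_1)<2\delta\Big\}
$$
have probability larger than $e^{-\theta x_0}$.

Fix $\theta'\in(\kappa,\theta)$. There are arbitrarily large $x$ with $P(N>x)\ge e^{-\theta'x}$. For such $x$, let $T=\inf\{t:[L]_t>x\}$. On $\{N>x\}$ we have $R^L_T\le1$. Since $P(R^L_t\le1)$ decays exponentially in $t$, there is a constant $A$, not depending on $x$, such that
$$
P(R^L_T\le1,\ T\le Ax)\ge\tfrac12e^{-\theta'x}.
$$
Split this event according to the integer part of $T$ and, up to an error $\delta$, the midpoint of the values of $L$ on $[0,T]$. We find an integer $j\ge1$ and $y\in[-1/2,1/2]$ with
$$
P\Big(j-1\le T\le j,\ \sup_{t\le T}|y+L(t)|\le\tfrac12+\delta\Big)\ge(Cx)^{-1}e^{-\theta'x}.
$$
By the strong Markov property, keeping $L$ within $\delta$ of $L(T)$ for one more unit of time costs a constant factor. Thus
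$$
P\Big([L]_j\ge x,\ \sup_{t\le j}|y+L(t)|\le\tfrac12+2\delta\Big)\ge(Cx)^{-1}e^{-\theta'x}.
$$
Now steer $L$ to the point $y$, impose the last event on the increments during the next $j$ units of time, and then steer to the point $\pm\delta$. Since $[L]$ is strictly increasing, this produces $E_\pm$ with $x_0=x$ and $t_1=j+2t_0$. The probability is at least $p_0^2(Cx)^{-1}e^{-\theta'x}$, which exceeds $e^{-\theta x}$ for large $x$.

{\it Step 3: concatenation.} Let $\gamma=t_1^{-1/\alpha}$ and $r=\gamma a_m$. The events $E_\pm$ are defined by strict inequalities. By \eqref{fclt} and scaling, for large $m$ and $m'\in\{m,m+1\}$,
$$
P\Big(M_{m'}<\big(\tfrac12+4\delta\big)r,\ V_{m'}^2>x_0r^2,\ 0<\pm S_{m'}<2\delta r\Big)\ge e^{-\theta x_0}.
$$
Divide the $n$ steps into $k$ blocks of length $m$ or $m+1$. On each block impose this event, with the minus sign if the block starts at a non-negative point and with the plus sign otherwise. Then all blocks start in $(-2\delta r,2\delta r)$, and \eqref{blocks} follows.
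\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}.]
If $L$ is monotone, then $[L]_t\le(R^L_t)^2$, so $N\le1$ and $\kappa=\infty$. Otherwise $\kappa<\infty$ by Lemma \ref{l4}(b).

(a) Put $x=\eps^{-2}$, so that $x\to\infty$ and $x/n\to0$. Since $R_n\le2M_n$, it suffices to prove that
\begin{align}
\liminf x^{-1}\log P(0<2M_n\le\eps V_n)&\ge-\kappa,\label{lo}\\
\limsup x^{-1}\log P(0<R_n\le\eps V_n)&\le-\kappa.\label{up}
\end{align}
For \eqref{lo} we may assume that $\kappa<\infty$. Apply \eqref{blocks} with $k=\lceil(1+12\delta)^2x/x_0\rceil$ and $m=[n/k]\to\infty$. The event in \eqref{blocks} implies $0<2M_n\le\eps V_n$, so the lower limit is at least $-(1+12\delta)^2\theta$. Let $\delta\to0$ and $\theta\downarrow\kappa$.

For \eqref{up}, let $0<\theta<\kappa$, $\delta>0$ and $x'=x/(1+\delta)^2$. We may assume that $x'\ge1$. Put $h(r)=P(R_n\le r,\ V_n^2\ge x'r^2)$. If $0<R_n\le\eps V_n$, then the event in $h(r)$ occurs for every $r\in[R_n,(1+\delta)R_n]$. Hence
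\begin{equation}\label{mix}
\log(1+\delta)\,P(0<R_n\le\eps V_n)\le\int_0^\infty h(r)\,\frac{dr}r .
\end{equation}
Inequality \eqref{p2}, with exponent $0$ and scale $2r$, gives
$$
h(r)\le32nu(2r)(1-q(2r)/2)^{n-1}.
$$
Let $J=\{r:\ e^{-2\theta x}\le nq(2r)\le2\theta x\}$. Substituting $t=q(2r)$ and using \eqref{q}, we see that the integral in \eqref{mix} over the complement of $J$ is at most
$$
16\Big(\int_0^{e^{-2\theta x}/n}+\int_{2\theta x/n}^1\Big)n(1-t/2)^{n-1}dt\le48e^{-\theta x}.
$$
Since $x/n\to0$, we have $\inf J\to\infty$. So on $J$ Lemma \ref{l4}(a) gives $h(r)\le H(r,x')\le Ce^{-\theta x'}$. Moreover, $J$ has $dr/r$-measure $O(x)$, because $d\log(1/q(r))=2(u(r)/q(r))\,dr/r$ and $u/q\to\alpha/2$. Hence the right side of \eqref{mix} is $O(xe^{-\theta x'})$. Letting $\delta\to0$ and $\theta\uparrow\kappa$ proves \eqref{up}.

(b) By Theorem A, $M_n/V_n\tod\sup_{t\le1}|L(t)|/\sqrt{[L]_1}$, and clearly $P(M_n=0)\to0$. So we may let $n\to\infty$ first in (a). This gives (b) along the continuity points of the limiting distribution function, and right-continuity removes the restriction.

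(c) Let $c^2<\theta<\kappa$. By Lemma \ref{l4}(a) and $\log(1/q(r))\sim\alpha\log r$, we have $H(r,c^{-2}\ell(r))=O((\log r)^{-\theta/c^2})$. Lemma \ref{l3}(a) then gives $\Lambda_R\ge c$. Thus $\Lambda_R\ge\sqrt\kappa$.

Now let $\kappa<\theta<\infty$ and $\eta>0$, and take $\delta,x_0,\gamma$ as in Lemma \ref{l4}(b). Put $m_j=[\exp(j^{1+\eta})]$ and $r_j=\gamma a_{m_j}$, so that $s_j=\log(1/q(r_j))=j^{1+\eta}+O(1)$. Let $c^2=(1+\eta)\theta$, and apply \eqref{blocks} with $m=m_j$ and $k=\lceil\log s_j/(c^2x_0)\rceil$. The $j$th term of \eqref{div}, with $Z=M$ and $A=\frac12+6\delta$, is at least
$$
e^{-\theta x_0}s_j^{-\theta/c^2}\ge1/(Cj).
$$
By Lemma \ref{l3}(b), $\Lambda_M\le(\frac12+6\delta)\sqrt{(1+\eta)\theta}$. Hence $\Lambda_M\le\frac12\sqrt\kappa$. Since $\Lambda_R\le2\Lambda_M$, both equalities follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}.]
Inequality \eqref{univ1} is \eqref{p1} with $\theta=\log2$. In \eqref{univ2} put $x=\eps^{-2}$. The bound is trivial for $1\le x\le2$, so let $x>2$ and $\theta=(1-1/x)\log2$. Define
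$$
U=\int_0^\infty\frac{V_n^2}{r^2}\,e^{\theta V_n^2/r^2}\Big(1-\frac{R_n}r\Big)^+\frac{dr}r .
$$
By \eqref{p2}, Lemma \ref{l1}(b) and \eqref{q},
$$
EU\le\int_0^\infty8nu(r)\Big(1-\frac{q(r)}{2x}\Big)^{n-1}\frac{dr}r\le4\int_0^1n\Big(1-\frac t{2x}\Big)^{n-1}dt\le8x .
$$
On $\{0<R_n\le\eps V_n\}$, the substitution $r=\eps V_n/t$ gives
$$
U\ge\int_{1-1/x}^1xt\,e^{\theta xt^2}(1-t)\,dt\ge\frac{e^{\theta(x-2)}}{4x}\ge\frac{2^x}{32x}.
$$
Markov's inequality now yields \eqref{univ2}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}.]
The bound $\lambda\ge\sqrt{\log2}$ follows from Lemma \ref{l1}(a).

Let $c<\lambda$, and choose $\delta\in(0,1)$ with $c'=c/(1-\delta)^2<\lambda$. By \eqref{q}, $\ell((1-\delta)r)=\ell(r)+o(1)$. So Lemma \ref{l2}(b) gives, for large $r$,
$$
H\big((1-\delta)r,\ c^{-2}\ell((1-\delta)r)\big)\le\frac{2u(r)}{\delta^2q(r)}\,e^{-\vartheta(r)\ell(r)/c'^2}.
$$
Integrate against $dr/r$ and substitute $s=\log(1/q(r))$. The right side becomes $\delta^{-2}\int^\infty s^{-\vartheta(b(s))/c'^2}ds$, which is finite. By Lemma \ref{l3}(a), $\Lambda_R\ge c$. Thus $\Lambda_R\ge\lambda$.

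Now let $X$ be symmetric, so that \eqref{cent} holds. We may assume that $\lambda<\infty$. Take $\lambda<c_0<c_1<c$, and put $\varphi(s)=\vartheta(b(s))$ and $\eta=(c_0^{-2}-c_1^{-2})\log2$. Since $\varphi\ge\log2$,
$$
s^{-\varphi(s)/c_1^2}\ge s^\eta\,s^{-\varphi(s)/c_0^2}.
$$
The interval $I_j=[j^{1+\eta},(j+1)^{1+\eta})$ has length between $j^\eta$ and $Cj^\eta$. For large $j$, choose $\sigma_j\in I_j$ at which $s^{-\varphi(s)/c_0^2}$ is at least its average over $I_j$. Then
$$
\sum_j\sigma_j^{-\varphi(\sigma_j)/c_1^2}\ge C^{-1}\int^\infty s^{-\varphi(s)/c_0^2}ds=\infty .
$$
The sum diverges over the even or over the odd indices. Call the corresponding subsequence $s_k$, and put $r_k=b(s_k)$. Then $s_k-s_{k-1}\ge4\log k$ for large $k$. By Lemma \ref{l2}(c), $H(r_k,c^{-2}\log s_k)\ge s_k^{-\varphi(s_k)/c_1^2}$ for large $k$, whence
\begin{equation}\label{Hdiv}
\sum_kH(r_k,c^{-2}\log s_k)=\infty .
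\end{equation}
Lemma \ref{l3}(b), with $Z=R$ and $A=1$, gives $\Lambda_R\le c$. Thus $\Lambda_R=\lambda$.

Suppose finally that $X$ is also in the Feller class. We claim that, for $0<\delta<1/4$, there is $c_\delta>0$ such that, for large $r$ and all $x>0$,
\begin{equation}\label{fel}
P\Big(M_n\le\big(\tfrac12+2\delta\big)r\mbox{ and }V_n^2\ge xr^2\mbox{ for some }n\Big)\ge c_\delta H(r,x).
\end{equation}
Together with \eqref{Hdiv} and Lemma \ref{l3}(b), this gives $\Lambda_M\le\lambda/2$. Since $\Lambda_M\ge\Lambda_R/2=\lambda/2$, the theorem follows.

To prove \eqref{fel}, let $T$ be the first index with $V_T^2\ge xr^2$, so that $H(r,x)=P(R_T\le r)$. Split this event according to the midpoint of the values of the walk. We find $y\in[-r/2,r/2]$ with
$$
P\Big(\max_{j\le T}|y+S_j|\le\big(\tfrac12+\delta\big)r\Big)\ge\frac\delta2H(r,x).
$$
By the strong Markov property, it remains to show that, with probability bounded away from zero, the walk comes within $\delta r$ of $y$ before $|S_n|$ exceeds $(\frac12+\delta)r$.

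Let $\rho=\delta r/2$, $m=\lceil8/u(\rho)\rceil$ and $\tau=\min\{n:|S_n|>\rho\}$. By the Feller condition, the event $\{\max_{i\le m}|X_i|\le\rho\}$ has probability at least some $p>0$ for all large $r$. Given this event, the first $m$ steps are i.i.d., symmetric and bounded by $\rho$, with variance at least $\rho^2u(\rho)$. By Wald's identity, the conditional mean of $\min(\tau,m)$ is at most $4/u(\rho)\le m/2$. So, with probability at least $p/4$, the walk leaves $[-\rho,\rho]$ on a prescribed side and $|S_\tau|\le2\rho$. At most $\lceil1/\delta\rceil$ such moves towards $y$ bring it within $\delta r$ of $y$, as required.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor1}.]
The inequality follows from Theorem \ref{th3} and $\Lambda_M\ge\Lambda_R/2$.

Let $0\le\beta<1$ and $\theta_0=\log(2/(1-\beta))$. We construct a symmetric $X$ with $\Lambda_M=\frac12\sqrt{\theta_0}$. Let $(p_k)_{k\ge3}$ be the probability sequence with $p_{k+1}/p_k=\max(\beta,1/k)$. Put $r_k=e^{k^3}$ and
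$$
P(|X|=r_k)=\frac{p_k}{\log k},\qquad P(|X|=2r_k)=p_k\Big(1-\frac1{\log k}\Big).
$$
Then $P_k:=P(|X|\ge r_k)\sim p_k/(1-\beta)$, and $\log(1/p_k)=O(k\log k)$.

If $\log2<\theta<\theta_0$ and $r_k<r\le r_{k+1}$, then Lemma \ref{l1}(a) gives, for large $k$,
$$
w(\theta,r)\le E\big[(e^\theta/2)^{X^2/r^2}I(|X|<r)\big]\le1-P_k+O(r_{k-1}^2/r_k^2)+e^\theta p_k/2\le1 .
$$
Together with $\vartheta\ge\log2$, this shows that $\liminf\vartheta(r)\ge\theta_0$. Hence $\Lambda_M\ge\lambda/2\ge\frac12\sqrt{\theta_0}$.

For the reverse inequality, let $0<\eta<1$ and $m_k=[(1-\eta)\theta_0^{-1}\log k]$. Let $E_k$ be the event that the first $m_k+1$ steps of absolute value at least $r_k$ are, in this order,
$$
r_k,\ -2r_k,\ 2r_k,\ -2r_k,\dots .
$$
Then $P(E_k)=(e^{-\theta_0}+o(1))^{m_k+1}/\log k=k^{-1+\eta+o(1)}$. The event $E_k$ is independent of the successive values of the steps with $|X_i|\ge r_{k+1}$, and these values determine all $E_j$ with $j>k$. So the $E_k$ are independent, and a.s.\ infinitely many of them occur.

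Let $n_k$ be the index of the last of the $m_k+1$ steps above. Since $En_k=(m_k+1)/P_k$, Markov's inequality and the Borel--Cantelli lemma give $n_k\le k^2/P_k$ for large $k$, a.s. Hence $\log\log n_k\le(1+o(1))\log k$. On $E_k$ we have
$$
M_{n_k}\le r_k+2n_kr_{k-1}=(1+o(1))r_k,\qquad V_{n_k}^2\ge4m_kr_k^2 .
$$
Therefore $\Lambda_M^2\le\theta_0/(4(1-\eta))$. Let $\eta\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th4}.]
(a) Here $L/\sqrt{[L]_1}$ is a standard Brownian motion, for which the limit in Theorem \ref{th1}(b) is $-\pi^2/8$ [cf.\ Chung (1948)].

(b) Denote the right side of \eqref{sym} by $\theta^*$. Let $X$ be symmetric, with $P(|X|>x)=x^{-\alpha}$ for $x\ge1$. By Theorems \ref{th1} and \ref{th3}, $\kappa=\lambda^2$, so it suffices to show that $\vartheta(r)\to\theta^*$. Put
$$
J_r(\theta,g)=\int_{1/r}^\infty\frac{1-e^{\theta y^2}g(y)}{y^{1+\alpha}}\,dy,\qquad1<r\le\infty .
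$$
The integrand is bounded below by the integrable function $-(e^{\theta y^2}-1)y^{-1-\alpha}I(y<1)$. For finite $r$, we have $w(\theta,r)\le1$ if and only if $J_r(\theta,g)\ge0$ for all $g\in\mathcal G$. Letting $r\to\infty$ with $g$ fixed shows that $\limsup\vartheta(r)\le\theta^*$.

Suppose next that $\theta>\vartheta(r)$ along a sequence $r\to\infty$. Choose $g_r\in\mathcal G$, generated by $f_r$, with $J_r(\theta,g_r)<0$. Then $J_r(0,g_r)\le C$. Define $A_\eta f=\eta^{-1}\int_\eta^{2\eta}f(\cdot+y)\,dy$. In the norm of $L^2(\mathbb R)$ we have $\|f_r(\cdot+y)-f_r\|^2=2(1-g_r(y))$, and so
$$
\|A_\eta f_r-f_r\|^2\le C\eta^\alpha\qquad\mbox{for }r>1/\eta .
$$
Each $A_\eta$ is a compact operator from $L^2(0,1)$ to $L^2(\mathbb R)$. Hence a subsequence of $f_r$ converges in $L^2$, and along it $g_r$ converges pointwise to some $g\in\mathcal G$. By Fatou's lemma, $J_\infty(\theta,g)\le0$. It follows that $J_\infty(\theta',g)<0$ for every $\theta'>\theta$, so $\theta\ge\theta^*$. Thus $\liminf\vartheta(r)\ge\theta^*$.

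(c) We may assume that $L$ has no positive jumps and that $Ee^{sL(1)}=e^{s^\alpha}$ for $s\ge0$. Its L\'evy density is then $|y|^{-1-\alpha}/\Gamma(-\alpha)$ for $y<0$. For $\beta>0$ put $e_\beta(x)=x^{\beta-1}I(x>0)/\Gamma(\beta)$, so that $e_\beta*e_{\beta'}=e_{\beta+\beta'}$.

Let $\tau$ be the exit time from $(0,a)$. By Theorem 1 of Bertoin (1997), the process started at $x\in(0,a)$ and killed at $\tau$ has the potential density
$$
G(x,y)=\frac{e_\alpha(x)e_\alpha(a-y)}{e_\alpha(a)}-e_\alpha(x-y),\qquad0<y<a .
$$
Define
$$
j(y)=\frac{e^{y^2}-1}{\Gamma(-\alpha)y^{1+\alpha}}I(y>0)=\sum_{k\ge1}c_ke_{2k-\alpha}(y),\qquad
Tf(x)=\int_0^aG(x,y)(j*f)(y)\,dy,
$$
where functions on $(0,a)$ are extended by zero. The operator $T$ preserves positivity. By the compensation formula,
$$
Tf(x)=E_x\sum_{t<\tau}\big(e^{(\Delta L(t))^2}-1\big)f(L(t)),\qquad f\ge0 .
$$
Let $Q=\sum_{t<\tau}(\Delta L(t))^2$. Expanding $e^Q=\prod_{t<\tau}\{1+(e^{(\Delta L(t))^2}-1)\}$ and using the strong Markov property, we get
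\begin{equation}\label{neu}
E_xe^Q=\sum_{k\ge0}T^k1(x).
\end{equation}

All $c_k$ are positive, and $h=e_\alpha*j=\sum_{k\ge1}c_ke_{2k}$ is locally bounded. Hence the series $\sum_{m\ge0}h^{*m}*e_\alpha$ converges locally uniformly. We may therefore rearrange terms to obtain
$$
W(x):=\sum_{m\ge0}(-1)^m(h^{*m}*e_\alpha)(x)=\sum_{k\ge0}d_ke_{\alpha+2k}(x)=x^{\alpha-1}\Phi_\alpha(x^2),\qquad x>0 .
$$
In particular, $\Phi_\alpha$ is entire. Since $h*W=e_\alpha-W$, on $(0,a)$ we have
\begin{equation}\label{TW}
TW=\frac{(h*W)(a)}{e_\alpha(a)}\,e_\alpha-h*W=W-\frac{W(a)}{e_\alpha(a)}\,e_\alpha .
\end{equation}
Let $z_0\in(0,\infty]$ be the first positive zero of $\Phi_\alpha$, with $z_0=\infty$ if there is none. Note that, by scaling, $\sup\{[L]_t:R^L_t\le a\}$ has the law of $a^2N$.

Let $a^2<z_0$. Then $W/e_\alpha$ lies between two positive constants on $(0,a]$, and \eqref{TW} gives $TW\le(1-\eta)W$ for some $\eta>0$. Also $T1\le Ce_\alpha\le CW$. So the series \eqref{neu} converges for every $x\in(0,a)$. Let $a'<a$. As long as its range is at most $a'$, the path of $L$ lies in one of finitely many fixed open intervals of length $a$ containing the origin. Hence $Ee^{a'^2N}<\infty$. This shows that $\kappa\ge z_0$. In particular, $z_0$ is finite, by Theorem \ref{th1}.

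Finally, let $a^2=z_0$. Then $W$ is positive and bounded on $(0,a)$, and $TW=W$ by \eqref{TW}. So $T^k1\ge W/\sup_{(0,a)}W$ for every $k$, and the series \eqref{neu} diverges. Since $Q\le\sup\{[L]_t:R^L_t\le a\}$, we get $Ee^{z_0N}=\infty$. Thus $\kappa=z_0$.
\end{proof}

\end{document}
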